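\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}

\title{Auditing prognostic models with logarithmically many placebo arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prognostic model can stand in for the placebo arm of a clinical trial, but error control then rests on an assumption about the model's bias. We determine how many placebo subjects it takes to remove that assumption over a sequence of trials with additive treatment effects. Placebo arms are assigned by a concealed lottery. Whatever the errors of the model, even if they are chosen adversarially, the expected number of confidence sets that miss the true effect is at most $\alpha$ times the expected number of trials, at every bounded stopping time. If the trial populations happen to be IID and the power curve is smooth, every trial after an initial phase has power within $\eps$ of a single-arm analysis that knows the distribution of the bias. The first $T$ trials use $O(\eps^{-3/2}\log T)$ placebo arms on average. In the Gaussian model with known variance, this order is optimal as $T\to\infty$, even when the prognostic model is in fact unbiased. If the error rates of individual trials may exceed $\alpha$ by only $\eps$ on average, with no credit for conservative trials, the optimal order in that model is $\eps^{-2}\log T$.
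\end{abstract}

\section{Introduction}

A placebo arm protects a clinical trial against every error in what we believe about the untreated course of a disease. The protection is expensive. A balanced randomized controlled trial (RCT) needs four times as many subjects as a single-arm trial whose placebo response is known, and it withholds the treatment from half of them.

A prognostic model predicts each subject's placebo outcome from baseline covariates, and so makes a single-arm trial possible. However, any bias in the predictions is then indistinguishable from a treatment effect. Validating the model in advance does not settle the matter: populations drift, models are retrained, and sponsors choose which trials to run. This paper asks how many placebo subjects are really needed if error rates are to be guaranteed without trusting the model.

\subsection{Bayesian prognostic covariate adjustment}

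Schuler et al.~\cite{schuler} use prognostic scores as a covariate in an RCT. Walsh et al.~\cite{walsh} add a $N(0,\lambda^2)$ prior on the standardized bias of the model, which moves the analysis toward a single-arm trial as $\lambda$ decreases. They obtain approximate type I error control when $\lambda$ bounds the bias. They propose to learn $\lambda$ from the placebo arms of past trials, and they leave open how to do so reliably and what happens when their outcome model fails.

For one trial, some assumption is unavoidable. Where a uniformly most powerful test exists, external data cannot add power under strict type I error control~\cite{kopp}. Existing methods therefore discount the external information when it conflicts with the trial~\cite{schmidli,vanderbeek}, assume a bound on the discrepancy~\cite{kimura}, or estimate a distribution of biases from related studies~\cite{schuemie,ling}. Among these, Ling et al.~\cite{ling} come closest to our aim, with asymptotic average coverage for fixed, bounded biases. Every task in their setting supplies its own estimate of the bias, which here would mean a placebo arm in every trial.

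\subsection{Random audits}

Guaranteeing a long-run error rate by inspecting a random sample goes back to continuous sampling plans in manufacturing~\cite{dodge,ww}. In label-efficient prediction, $\eps^{-2}$ randomly placed queries give average regret of order $\eps$, and slightly more than logarithmically many give vanishing average regret~\cite{cls}. The closest methods to ours combine adaptive conformal inference~\cite{gibbs} with intermittent feedback or random audits~\cite{zhao,wang,certify}. They control long-run miscoverage for arbitrary sequences, up to a remainder term. To our knowledge, this literature does not determine the least amount of feedback that is compatible with both an exact error bound and nearly optimal power.

Several of our ingredients are borrowed. We keep an error budget as in alpha-investing~\cite{foster}, calibrate by smoothed conformal p-values~\cite{vovk}, and inspect with one cycle of Page's cumulative sum test~\cite{page}. Our exponent $3/2$ comes from a tradeoff between the size of a buffer and the variability of the rate that regulates it. That tradeoff is familiar in queueing control~\cite{berry,kim}.

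\subsection{Our contributions}

We study a sequence of trials with additive treatment effects, in which placebo subjects are drawn from the same population as treated subjects. Our two policies bound the expected number of errors exactly, with no assumption on the prognostic model or on the distribution of outcomes. They correspond to the two meanings that $\lambda$ has in~\cite{walsh}.

The first policy treats the bias as random. When populations are IID and the power curve is smooth, it learns the calibration that the correct prior would give. It loses at most $\eps$ in power per trial after an initial phase, and it uses $O(\eps^{-3/2}\log T)$ placebo arms in $T$ trials (Theorem~\ref{thm:token}).

The second policy treats $\lambda$ as a claimed bound on the bias, and enforces it. It also limits the amount by which individual trials exceed their nominal error rate to $\eps$ on average. When the claim is true, it uses $O(\eps^{-2}\log T)$ placebo arms (Theorem~\ref{thm:license}).

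Our main result, Theorem~\ref{thm:main}, shows that both orders are optimal in the Gaussian model with known variance, among all policies that report confidence sets. The lower bounds allow placebo arms of any size, enrolled adaptively. The first rate is smaller than one might expect: each doubling of $T$ needs far fewer placebo arms than the $\eps^{-2}$ it would take to measure the error rate over that period to within $\eps$.

Section~\ref{sec:background} defines the problem, Section~\ref{sec:proposal} gives the policies, and Section~\ref{sec:theory} states their properties. Section~\ref{sec:discussion} discusses limitations. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

Throughout, $\alpha\in(0,1/4]$ is fixed, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha)$. We measure power in the direction of benefit. A two-sided analysis is obtained by running one policy for each tail.

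\subsection{Setup}

Trials $t=1,2,\dots$ are run in order.
\begin{itemize}
\item Trial $t$ has a population $P_t$, which is a joint distribution for a subject's prognostic score $M$ and placebo outcome $Y(0)$. It also has an effect $\beta_{1,t}$. A treated subject has outcome $Y=Y(0)+\beta_{1,t}$.
\item The pair $(P_t,\beta_{1,t})$ is arbitrary. It may be chosen with full knowledge of the policy and of everything that has happened so far. We write $\G_t$ for the $\sigma$-field generated by this pair and the entire past.
\item Given $\G_t$, subjects are IID from $P_t$ and are independent of the random numbers that the policy draws for trial $t$. In particular, whoever chooses the population does not know whether there will be a placebo arm.
\item A \emph{cohort} is a group of $n$ subjects. Each trial treats one cohort, whose scores and outcomes are denoted $Z_t$. For a cohort $Z$, we write $Z+d$ for the result of adding $d$ to each outcome.
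\item A \emph{policy} decides, from the observed history and fresh random numbers, how many placebo subjects to enroll. It may do so sequentially, provided that enrollment ends. It then reports a measurable confidence set $I_t$ for $\beta_{1,t}$.
\end{itemize}
The number of placebo arms, $K_T$, is the number of placebo subjects in the first $T$ trials divided by $n$. The \emph{power} of trial $t$ at distance $d$ is $\PP(\beta_{1,t}-d\notin I_t)$. When the true effect is $d$, this is the probability of rejecting the hypothesis of no effect.

\subsection{Randomized and single-arm analyses}

With a placebo cohort, the hypothesis $\beta_{1,t}=\vartheta$ can be tested by subtracting $\vartheta$ from the treated outcomes and permuting the treatment labels. Inverting these tests gives a confidence set whose error probability is at most the chosen level, for every population. We call this a \emph{randomized analysis}.

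A single-arm analysis rejects $\vartheta$ when a statistic $S(Z_t-\vartheta)$ is large. Our policies accept any measurable $S$. The leading example is the \emph{Gaussian model}, which is the model of~\cite{walsh} with unit slope and known variance:
\begin{equation}\label{eq:gauss}
Y(0)\mid M\sim N(M+\beta_{0,t},\sigma^2),\qquad S=\sqrt n\,(\bar Y-\bar M)/\sigma .
\end{equation}
Here $M$ has a fixed distribution, and $\beta_{0,t}$ is the bias of the prognostic model in trial $t$. If the bias is known to be zero, the best power at distance $\Delta\sigma/\sqrt n$ is $\Phi(\Delta-z)$.

\subsection{Error control over a sequence of trials}

The error rate of trial $t$ is $e_t=\PP(\beta_{1,t}\notin I_t\mid\G_t)$. A \emph{stopping rule} is a bounded random integer $\tau\ge0$ with $\{\tau\ge t\}\in\G_t$ for all $t$. We call a policy \emph{valid} if, for every way of choosing the trials and every stopping rule,
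\begin{equation}\label{eq:valid}
\E\,\#\{t\le\tau:\beta_{1,t}\notin I_t\}=\E\sum_{t\le\tau}e_t\le\alpha\,\E\tau .
\end{equation}
A sequence of randomized analyses at level $\alpha$ is valid. Every false positive is a missed confidence set, so a valid policy makes at most $\alpha T$ false positives on average in $T$ trials. Allowing stopping rules prevents a policy from running up errors against a promise to be conservative later.

Validity lets conservative trials offset liberal ones. We call a valid policy \emph{$\eps$-strict} if, in addition, it always satisfies
\begin{equation}\label{eq:strict}
\E\sum_{t\le\tau}(e_t-\alpha)_+\le\eps\,\E\tau .
\end{equation}
The expected number of false positives is then at most $\alpha$ times the expected number of \emph{ineffective} treatments, plus $\eps\,\E\tau$. The case $\eps=0$ is strict error control in every trial.

\section{Our proposal}\label{sec:proposal}

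Both policies use the fact that a placebo cohort is a copy of the single-arm trial in which the true effect is known to be zero. Analyzing it as if it had been treated produces an error with probability exactly $e_t$, and this error is visible. We call such an analysis an \emph{audit}.

\subsection{Learning the prior}

The \emph{token policy} has an integer parameter $k$, large enough that $L=\lceil k^{1/3}\rceil<\alpha k$. Put $\alpha'=\alpha-L/k$. For $i=0,\dots,L$, define levels $a_i$ and probabilities $\pi_i$ by
\begin{equation}
a_i=\alpha'\,\frac{i}{i+2}\cdot\frac{L+3-i}{L+1-i},\qquad
\pi_i\propto(i+1)(i+2)(L+1-i)(L+2-i).
\end{equation}
Note that $a_0=0$ and $a_i\le3\alpha<1$. The policy keeps a list $\mathcal C$ of the values of $S$ on all earlier placebo cohorts, and it holds $N_t\in\{0,\dots,L\}$ tokens after trial $t$.

Each of the first $2k$ trials has one placebo cohort and a randomized analysis at level $\alpha'$. Then $N_{2k}$ is drawn from $\pi$. Each trial $t>2k$ proceeds as follows.
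\begin{enumerate}
\item Draw $U_t$ uniformly from $(0,1]$, and define
\[
p_t(s)=\frac{\#\{s'\in\mathcal C:s'>s\}+U_t}{|\mathcal C|+1}.
\]
Report $I_t=\{\vartheta:p_t(S(Z_t-\vartheta))>a_{N_{t-1}}\}$.
\item Hold an independent lottery with three outcomes. With probability $k/t$, enroll a placebo cohort $Z_t'$, and remove one token if $p_t(S(Z_t'))\le a_{N_{t-1}}$. With probability $\alpha'k/t$, add one token unless there are already $L$. Otherwise do nothing.
\end{enumerate}
The levels are chosen to keep the token count within its range while varying very little.

\begin{lemma}\label{lem:pi}
We have $\pi_ia_i=\pi_{i-1}\alpha'$ for $1\le i\le L$, and
\[
\sum_i\pi_ia_i\ge\alpha'\Big(1-\frac{3}{L^2}\Big),\qquad
\sum_i\pi_i(a_i-\alpha')^2\le\frac{80\,\alpha'^2}{L^2}.
\]
\end{lemma}

Holding the tokens in reserve lowers the average level by about $L/k$. The fluctuations of the level have size $1/L$, but they cost only order $1/L^2$ in power, because their first-order effects cancel. The choice of $L$ balances these two losses at $k^{-2/3}$.

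\subsection{Enforcing a bound on the bias}

The \emph{license policy} has an integer parameter $k>2/\alpha$ and a critical value $s_*$. Put $\alpha_1=\alpha-1/k$. Each of the first $k$ trials has one placebo cohort and a randomized analysis at level $\alpha_1$, after which the prognostic model receives a license. Each trial $t>k$ proceeds as follows.
\begin{enumerate}
\item If the model is licensed, report $I_t=\{\vartheta:S(Z_t-\vartheta)\le s_*\}$. With probability $k/t$, also hold an inspection. Enroll placebo cohorts $Z'_1,Z'_2,\dots$ one at a time, and track
\[
R_j=\sum_{i\le j}\big(\mathbf 1\{S(Z_i')>s_*\}-\alpha_1\big).
\]
Stop at the first $j\ge1$ with $R_j\le0$ or $R_j\ge(k/4)\log t$. In the second case, revoke the license.
\item If the model is not licensed, enroll one placebo cohort and use a randomized analysis at level $\alpha_1$. Then restore the license with probability $1/t$.
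\end{enumerate}

\section{Finite-sample and asymptotic behavior}\label{sec:theory}

\subsection{Type I error and power}

\begin{theorem}\label{thm:token}
The token policy has the following properties.
\begin{enumerate}
\item It is valid, and $\E K_T\le2k+k\log(T/2k)$ for all $T\ge2k$, however the trials are chosen.
\item Suppose that each $P_t$ is drawn from one fixed distribution, independently of the past. Suppose that, for a placebo cohort $Z$, the marginal distribution function $F$ of $S(Z)$ is continuous and strictly increasing on $\mathbb R$. Fix $d$, let $\Pi(u)=\PP\{1-F(S(Z+d))\le u\}$, and suppose that there are $\mu,\kappa\ge0$ with
\begin{equation}\label{eq:smooth}
\Pi(u)\ge\Pi(\alpha)+\mu(u-\alpha)-\kappa(u-\alpha)^2\qquad(0\le u\le1).
\end{equation}
Then every trial $t>2k$ has power at distance $d$ of at least
\[
\Pi(\alpha)-(3\mu+12\kappa)\,k^{-2/3}.
\]
\end{enumerate}
\end{theorem}

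The benchmark $\Pi(\alpha)$ is the power of the single-arm test calibrated with knowledge of $F$. Since $\Pi$ is bounded and nondecreasing, \eqref{eq:smooth} holds whenever $\Pi$ is twice differentiable at $\alpha$. In the Gaussian model with $\beta_{0,t}/\sigma\sim N(0,\lambda^2)$, the benchmark test rejects when $S>z\sqrt{1+n\lambda^2}$. This is the one-sided Bayesian rule of~\cite{walsh} for a single arm with known $\sigma$, using the true $\lambda$. The token policy is told neither $\lambda$ nor that the biases are normal.

\begin{theorem}\label{thm:license}
The license policy has the following properties.
\begin{enumerate}
\item It is valid and $(1/k)$-strict, however the trials are chosen.
\item Suppose that in every trial a placebo cohort satisfies $\PP(S(Z)>s_*\mid\G_t)\le\alpha-2/k$. Then trial $t>k$ uses the single-arm analysis with probability at least $1-1/(t-1)$, and for $T\ge k$,
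\[
\E K_T\le k+(\alpha k^2+2)\log(T/k).
\]
\end{enumerate}
\end{theorem}

In the Gaussian model, take $s_*=\Phi^{-1}(1-\alpha+2/k)+\lambda\sqrt n$. The hypothesis of the second part then follows from the condition $|\beta_{0,t}|/\sigma\le\lambda$ of~\cite{walsh}. That condition now governs how many placebo subjects are saved. The error guarantee holds whether or not it is true.

\subsection{The number of placebo arms}

For the rest of this section we work in the Gaussian model and fix $\Delta>0$. An \emph{unbiased sequence} is a deterministic sequence of effects with $\beta_{0,t}=0$ for all $t$. We call a policy \emph{$\eps$-efficient} if there is a $T_0$ such that, for every $T\ge T_0$ and every unbiased sequence,
\begin{equation}\label{eq:eff}
\frac1T\sum_{t\le T}\PP\big(\beta_{1,t}-\Delta\sigma/\sqrt n\notin I_t\big)\ge\Phi(\Delta-z)-\eps .
\end{equation}
Let $\bar K_T$ be the supremum of $\E K_T$ over unbiased sequences.

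\begin{theorem}\label{thm:main}
There are positive constants $c,C,\eps_0$, depending only on $\alpha$ and $\Delta$, such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item Every valid, $\eps$-efficient policy satisfies
\[
\liminf_{T\to\infty}\frac{\bar K_T}{\log T}\ge c\,\eps^{-3/2}.
\]
Some token policy is valid and $\eps$-efficient, with $\limsup_T\bar K_T/\log T\le C\eps^{-3/2}$.
\item Every $\eps$-strict, $\eps$-efficient policy satisfies
\[
\liminf_{T\to\infty}\frac{\bar K_T}{\log T}\ge c\,\eps^{-2}.
\]
Some license policy is $\eps$-strict and $\eps$-efficient, with $\limsup_T\bar K_T/\log T\le C\eps^{-2}$.
\end{enumerate}
The lower bounds need \eqref{eq:valid} and \eqref{eq:strict} only for deterministic sequences of biases and effects in the Gaussian model, and only for stopping rules based on the observed data.
\end{theorem}

The idea behind the first lower bound is as follows. By trial $T$, an efficient policy can have saved only $O(\eps T)$ errors. A bias of order $\sqrt\eps$ standard errors, lasting for $\sqrt\eps\,T$ trials, would use up these savings. Noticing such a bias takes order $1/\eps$ placebo arms. There are about $\eps^{-1/2}$ disjoint periods between $T$ and $2T$ in which it could occur.

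Letting $\eps$ vanish shows what full single-arm efficiency costs.

\begin{corollary}\label{cor:full}
For every function $g(T)\to\infty$, there is a valid policy that is $\eps$-efficient for every $\eps>0$ and has $\E K_T\le g(T)\log T$ for all large $T$. Conversely, every valid policy that is $\eps$-efficient for every $\eps>0$ has $\bar K_T/\log T\to\infty$.
\end{corollary}

The powers of $\eps$ in Theorem~\ref{thm:main} concern confidence sets, and the first lower bound uses stopping rules. The logarithm is necessary under much weaker requirements.

\begin{proposition}\label{prop:test}
Suppose that, for every deterministic sequence in the Gaussian model and every $T$, a policy makes at most $\alpha T$ false positives on average in the first $T$ trials. Suppose that, when $\beta_{0,t}=0$ and $\beta_{1,t}=\Delta\sigma/\sqrt n$ for all $t$, it rejects a zero effect at least $(\alpha+h)T$ times on average for all large $T$, where $h>0$. Then $\liminf_T\E K_T/\log T>0$ along that sequence.
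\end{proposition}

\section{Discussion}\label{sec:discussion}

In a single trial, power gained from a prior on the bias of a prognostic model has to be paid for with an assumption. Over a sequence of trials, it can be paid for with audits, and the fraction of subjects who receive placebo can fall like $(\log T)/T$. Proposition~\ref{prop:test} shows that the audits can never end. No validation study of fixed size can justify single-arm trials indefinitely if the bias may change.

Our guarantees concern the sequence. A particular single-arm trial can still have a large error rate, and \eqref{eq:strict} limits only how often that happens. The guarantees also depend on the design. The lottery must be concealed, and holding an audit must not change the population or its outcomes. The license policy assumes that a trial can occasionally enroll many placebo cohorts from an unchanged population, whereas the token policy never needs more than one. We have assumed additive effects, and we do not treat the average of heterogeneous effects.

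We have not optimized constants. At $\alpha=0.025$, the token policy begins with more than $560$ randomized trials. The results are therefore relevant to a regulator's whole portfolio or to a large experimentation platform, and not to one drug's development program. The sharp constants in Theorem~\ref{thm:main} remain open. So does the optimal dependence on $\eps$ when \eqref{eq:valid} is required only at deterministic times, or only for false positives.

\appendix

\section{Proofs of technical results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pi}]
The identity $\pi_ia_i=\pi_{i-1}\alpha'$ follows from the definitions. The normalizing constant of $\pi$ is
\[
A=4\sum_{i=0}^L\binom{i+2}2\binom{L-i+2}2=4\binom{L+5}5=\frac{(L+1)(L+2)(L+3)(L+4)(L+5)}{30}.
\]
Summing the identity gives $\sum_i\pi_ia_i=\alpha'(1-\pi_L)$. Here $\pi_L=60/\{(L+3)(L+4)(L+5)\}\le3/L^2$, because $(L+3)^3\ge81L^2/4$ by the AM--GM inequality. Next,
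\[
\frac{a_i}{\alpha'}-1=\frac{2(2i-L-1)}{(i+2)(L+1-i)}.
\]
Since $(i+1)(L+2-i)\le2(i+2)(L+1-i)$, we obtain
\[
\sum_i\pi_i\Big(\frac{a_i}{\alpha'}-1\Big)^2\le\frac8A\sum_{i=0}^L(2i-L-1)^2=\frac{8(L+1)(L^2+2L+3)}{3A}\le\frac{80}{L^2}.\qedhere
\]
\end{proof}

Both validity proofs use the following accounting argument.

\begin{lemma}\label{lem:reserve}
Let $x_t$ be $\G_t$-measurable and let $B_t\ge0$ be $\G_{t+1}$-measurable, with each variable bounded and $B_0=0$. Suppose that $x_t+\E[B_t-B_{t-1}\mid\G_t]\le b$ for all $t$. Then $\E\sum_{t\le\tau}x_t\le b\,\E\tau$ for every stopping rule $\tau$.
\end{lemma}

\begin{proof}
Multiply by $\mathbf 1\{\tau\ge t\}$, take expectations and sum over $t$. This gives $\E\sum_{t\le\tau}x_t+\E B_\tau\le b\,\E\tau$, and $B_\tau\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
\emph{Part 1.} Put $B_t=tL/k$ for $t<2k$ and $B_t=tN_t/k$ for $t\ge2k$. For $t\le2k$ we have $e_t\le\alpha'$ and $B_t-B_{t-1}\le L/k$.

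Let $t>2k$. Given $\G_t$, the cohorts $Z_t-\beta_{1,t}$ and $Z_t'$ have the same distribution, and both are independent of $U_t$ and of the lottery. An audit therefore removes a token with probability exactly $e_t$. No token is removed when $N_{t-1}=0$, since $a_0=0<p_t$. Hence
\[
\E[B_t-B_{t-1}\mid\G_t]=\frac{N_{t-1}}k+\frac tk\,\E[N_t-N_{t-1}\mid\G_t]\le\frac Lk+\alpha'-e_t=\alpha-e_t .
\]
Lemma~\ref{lem:reserve} with $x_t=e_t$ gives validity. Also, $\E K_T=2k+\sum_{2k<t\le T}k/t\le2k+k\log(T/2k)$.

\emph{Part 2.} Condition on all the lotteries. The successive values $S_1',S_2',\dots$ of $S$ on placebo cohorts come from distinct trials, so they are IID from $F$. For each $j$, the ordering of $S_1',\dots,S_j'$ is a uniform permutation, independent of their order statistics. Consequently, the sequential ranks $\#\{i<j:S_i'>S_j'\}$ are independent and uniform on $\{0,\dots,j-1\}$. The p-values computed in audits are thus IID uniform, and they are independent of the lotteries.

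It follows that $(N_t)_{t\ge2k}$ is a Markov chain. At step $t$ it moves from $i$ to $i-1$ with probability $(k/t)a_i$, and from $i<L$ to $i+1$ with probability $(k/t)\alpha'$. By Lemma~\ref{lem:pi}, every step satisfies detailed balance with respect to $\pi$. Therefore $N_t\sim\pi$ for every $t\ge2k$.

Fix $t>2k$, and let $j=|\mathcal C|\ge2k$ and $a=a_{N_{t-1}}$. These are functions of the earlier lotteries, ranks and uniform variables, and of $N_{2k}$. Given $(j,a)$, the order statistics of $\mathcal C$ are therefore those of $j$ independent draws from $F$.

Let $\ell=\#\{i\in\mathbb Z_{\ge0}:i+U_t\le a(j+1)\}$. This is $a(j+1)$ rounded at random to an adjacent integer, with conditional mean $a(j+1)$. The event $p_t(s)\le a$ says that fewer than $\ell$ members of $\mathcal C$ exceed $s$. Equivalently, $1-F(s)\le\xi$, where $\xi$ is the $\ell$th smallest of the values $1-F(s')$, $s'\in\mathcal C$. Here we take $\xi=0$ if $\ell=0$ and $\xi=1$ if $\ell=j+1$. Given $(j,a,\ell)$, the variable $\xi$ has a $\mathrm{Beta}(\ell,j+1-\ell)$ distribution. Thus
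\[
\E[\xi\mid j,a]=a,\qquad
\operatorname{Var}(\xi\mid j,a)\le\frac1{4(j+2)}+\frac1{4(j+1)^2}\le\frac1{4j}\le\frac1{8k}.
\]
Now apply Lemma~\ref{lem:pi}, using $k^{1/3}\le L\le2k^{1/3}$ and $L/k<\alpha\le1/4$:
\begin{align*}
\alpha-\E\xi&\le\frac Lk+\frac{3\alpha}{L^2}\le3k^{-2/3},\\
\E(\xi-\alpha)^2&\le\frac1{8k}+2\Big(\frac Lk\Big)^2+\frac{160\,\alpha^2}{L^2}\le12k^{-2/3}.
\end{align*}
The cohort $Z_t-\beta_{1,t}$ is distributed as a placebo cohort and is independent of $\xi$. The power at distance $d$ is therefore $\E\,\Pi(\xi)$, and \eqref{eq:smooth} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:license}]
\emph{Part 1.} Consider a licensed trial and condition on $\G_t$. The steps of $R_j$ are IID, have mean $e_t-\alpha_1$, and take the values $-\alpha_1$ and $1-\alpha_1$. Such a walk leaves every bounded interval, so an inspection ends almost surely.

Let $V_J=\min_{1\le j\le J}R_j$. For $J\ge2$ we have $V_J=R_1-(V'_{J-1})_-$, where $V'_{J-1}$ has the distribution of $V_{J-1}$ and $x_-=\max(-x,0)$. Since $V_J\le V_{J-1}$ and $V_J\le1$,
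\[
\PP(V_J>0)\ge\E(V_J)_+=\E R_1-\E(V_{J-1})_-+\E(V_J)_-\ge e_t-\alpha_1 .
\]
Letting $J\to\infty$, the walk stays positive forever with probability at least $(e_t-\alpha_1)_+$. An inspection revokes the license with at least this probability.

Let $N_t\in\{0,1\}$ indicate a license after trial $t$, with $N_t=1$ for $t\le k$, and put $B_t=tN_t/k$. In a licensed trial $t>k$,
\[
\E[B_t-B_{t-1}\mid\G_t]\le\frac tk\Big(1-\frac kt(e_t-\alpha_1)_+\Big)-\frac{t-1}k=\frac1k-(e_t-\alpha_1)_+ .
\]
In every other trial, $e_t\le\alpha_1$ and $\E[B_t-B_{t-1}\mid\G_t]=1/k$. Lemma~\ref{lem:reserve} gives
\[
\E\sum_{t\le\tau}(e_t-\alpha_1)_+\le\E\tau/k .
\]
As $\alpha_1=\alpha-1/k$, this implies both \eqref{eq:valid} and \eqref{eq:strict} with $\eps=1/k$.

\emph{Part 2.} The steps now have mean at most $-1/k$. The stopped walk never falls below $-\alpha$, so by optional stopping an inspection uses at most $\alpha k$ cohorts on average. By Hoeffding's lemma, $\exp(8R_j/k)$ is a supermartingale. By its maximal inequality, an inspection in trial $t$ revokes the license with probability at most $t^{-2}$.

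Let $y_t=\PP(N_t=0)$. Then $y_k=0$ and $y_t\le(1-1/t)y_{t-1}+k/t^3$. Multiplying by $t$ and summing gives $ty_t\le k\sum_{s>k}s^{-2}\le1$. So trial $t$ is unlicensed with probability at most $1/(t-1)\le2/t$. It uses at most $(\alpha k^2+2)/t$ placebo cohorts on average, and summing over $t$ finishes the proof.
\end{proof}

The lower bounds rest on a quantitative form of the Neyman--Pearson lemma.

\begin{lemma}\label{lem:np}
For a Borel set $D\subset\mathbb R$, put $r(d)=\int_D\varphi(x-d)\,dx$. Let $H=(z,\infty)$, $m=\int_{D\triangle H}\varphi$ and $f=\varphi(z)$. Then $|r(0)-\alpha|\le m$. For $d>0$, with $\gamma=\varphi(z-d)/f$,
\begin{equation}\label{eq:np1}
r(d)\le\Phi(d-z)-\gamma\{\alpha-r(0)\}-\tfrac12\gamma(1-e^{-d/2})\,m^2 .
\end{equation}
For $0<\delta\le1$,
\begin{equation}\label{eq:np2}
r(\delta)\ge r(0)+\delta f/2-2\delta m/f .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\int_H\varphi=\alpha$. Since $\varphi(x-d)=\gamma e^{d(x-z)}\varphi(x)$,
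\[
\Phi(d-z)-r(d)-\gamma\{\alpha-r(0)\}=\gamma\int_{D\triangle H}\big|e^{d(x-z)}-1\big|\,\varphi(x)\,dx .
\]
The interval $|x-z|\le m/2$ has normal probability at most $m/2$. Outside it, $|e^{d(x-z)}-1|\ge1-e^{-dm/2}\ge m(1-e^{-d/2})$, by concavity and $m\le1$. This proves \eqref{eq:np1}.

Since $\delta\le1\le2z$, we have $\Phi(\delta-z)-\alpha\ge\delta f$. The Cauchy--Schwarz inequality then gives
\[
r(\delta)-r(0)\ge\delta f-\int_{D\triangle H}|\varphi(x-\delta)-\varphi(x)|\,dx\ge\delta f-\sqrt{m(e^{\delta^2}-1)}\ge\delta f-2\delta\sqrt m .
\]
Finally, $2\sqrt m\le f/2+2m/f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} For an unbiased sequence, Theorem~\ref{thm:token} applies with $\Pi(u)=\Phi(\Delta+\Phi^{-1}(u))$. Taking $k$ to be a large multiple of $\eps^{-3/2}$ makes the loss of power at most $\eps/2$ in every trial $t>2k$. Then \eqref{eq:eff} holds for $T\ge4k/\eps$.

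For the license policy, take $s_*=\Phi^{-1}(1-\alpha+2/k)$. By Theorem~\ref{thm:license}, each trial $t>k$ has power at least $(1-1/k)\Phi(\Delta-s_*)=\Phi(\Delta-z)-O(1/k)$. It suffices to take $k$ to be a large multiple of $1/\eps$. In both cases, the bound on $\bar K_T$ comes from the same theorem.

\medskip
\emph{Reduction for the lower bounds.} Constants $C_1,C_2,\dots$ depend only on $\alpha$ and $\Delta$. Rescale the outcomes so that $\sigma^2=n$. The treated cohort then enters through $X_t=\bar Y-\bar M\sim N(\beta_{0,t}+\beta_{1,t},1)$. The rest of its data is independent of $X_t$ and has a distribution free of the parameters. Each placebo subject has $Y-M\sim N(\beta_{0,t},n)$. Let $\F_t$ be generated by everything the policy has observed or drawn through trial $t$.

Put $\Delta'=\Delta+\eps$ and $v=(\Delta/\Delta')^2<1$. Let $\zeta_1,\zeta_2,\dots$ be IID $N(0,v/(1-v))$. For an integer $u$ and $\delta\in(0,1]$, define two distributions, with expectations $\E_0$ and $\E_1$:
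\begin{itemize}
\item Under $Q_0$, $(\beta_{0,t},\beta_{1,t})=(0,\zeta_t)$ for all $t$.
\item Under $Q_1$, the same holds for $t\le u$, while $(\beta_{0,t},\beta_{1,t})=(\delta\sqrt v,\ \zeta_t-\delta\sqrt v)$ for $t>u$.
\end{itemize}
Both are mixtures of deterministic sequences, so the policy's error guarantees hold under both. Moreover, \eqref{eq:eff} holds under $Q_0$, and $\bar K_T\ge\E_0K_T$. We may assume that $\E_0K_T$ is finite for every $T$.

The treated cohorts have the same distribution under $Q_0$ and $Q_1$. Each placebo subject after trial $u$ contributes $v\delta^2/(2n)$ to the Kullback--Leibler divergence. By Wald's identity, for $u'>u$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(Q_0|_{\F_{u'}}\,\big\|\,Q_1|_{\F_{u'}}\big)=\tfrac12v\delta^2\,\E_0[K_{u'}-K_u].
\end{equation}
By Pinsker's inequality, for any event $G\in\F_{u'}$,
\begin{equation}\label{eq:info}
Q_0(G)\ge\tfrac34\ \text{ and }\ Q_1(G)\le\tfrac12\quad\Longrightarrow\quad\E_0[K_{u'}-K_u]\ge\frac1{4\delta^2}.
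\end{equation}

Under either distribution, $\zeta_t\mid\F_t\sim N(vX_t,v)$. Apply Lemma~\ref{lem:np} to $D_t=\{x:vX_t-x\sqrt v\notin I_t\}$, and call the resulting $\F_t$-measurable quantities $r_t(d)$ and $m_t$. Then $r_t(d)$ is the conditional probability, given $\F_t$, that $\zeta_t-d\sqrt v\notin I_t$. The conditional probability of an error is therefore $r_t(0)$ under $Q_0$, and it is $r_t(\delta)$ under $Q_1$ when $t>u$. The conditional power under $Q_0$ is $r_t(\Delta')$.

For $T\ge T_0$, efficiency gives $\sum_{t\le T}\E_0r_t(\Delta')\ge T\{\Phi(\Delta'-z)-2\eps\}$. Combining this with \eqref{eq:np1} at $d=\Delta'$,
\[
\gamma\sum_{t\le T}\E_0[\alpha-r_t(0)]+\tfrac12\gamma(1-e^{-\Delta'/2})\sum_{t\le T}\E_0m_t^2\le2\eps T .
\]
The first sum is nonnegative by validity. The coefficients are bounded below for $\Delta'\in[\Delta,\Delta+1]$. Using Cauchy--Schwarz on the second sum, we conclude that for all $T\ge T_0$,
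\begin{equation}\label{eq:budget}
\sum_{t\le T}\E_0[\alpha-r_t(0)]\le C_1\eps T,\qquad\sum_{t\le T}\E_0m_t\le C_1\sqrt\eps\,T .
\end{equation}
It now suffices to bound $\E_0[K_{2T}-K_T]$ below, for all large $T$, by a constant times $\eps^{-3/2}$ in part 1 and a constant times $\eps^{-2}$ in part 2. Summing over successive doublings then gives the factor $\log T$.

\medskip
\emph{Lower bound in part 1.} Let $\eps\le1/4$, $T\ge\max(T_0,1/\eps)$ and $w=\lceil\sqrt\eps\,T\rceil$. Then $w\le2\sqrt\eps\,T\le T$ and $\sqrt\eps\,w\ge\eps T\ge1$. The range $(T,2T]$ contains $J=\lfloor T/w\rfloor$ disjoint windows of length $w$, where $J\ge T/(2w)\ge1/(4\sqrt\eps)$.

By \eqref{eq:budget}, the sum of $\E_0m_t$ over all these windows is at most $4C_1\sqrt\eps\,Jw$. So in at least half of the windows it is at most $8C_1\sqrt\eps\,w$. Fix such a window $(u,u+w]$. By Markov's inequality, the event
\[
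G=\Big\{\sum_{u<t\le u+w}m_t\le32C_1\sqrt\eps\,w\Big\}
\]
has $Q_0(G)\ge3/4$.

Let $\tau$ be the first trial in the window at which the running sum of $m_t$, started at $u+1$, exceeds $32C_1\sqrt\eps\,w$. If there is none, let $\tau=u+w$. Then $\{\tau\ge t\}\in\F_{t-1}$, and $\tau=u+w$ on $G$. Since $m_t\le1$, we always have
\[
\sum_{u<t\le\tau}m_t\le(32C_1+1)\sqrt\eps\,w .
\]
By Lemma~\ref{lem:np}, $r_t(\delta)-\alpha\ge\delta f/2-C_2m_t$, where $C_2=1+2/f$. The distributions $Q_0$ and $Q_1$ agree through trial $u$. Validity under $Q_1$ at $\tau$, together with \eqref{eq:budget} at $u\le2T$, therefore gives
\begin{align*}
0&\ge\sum_{t\le u}\E_0[r_t(0)-\alpha]+\E_1\sum_{u<t\le\tau}\{r_t(\delta)-\alpha\}\\
&\ge-2C_1\sqrt\eps\,w+\tfrac12\delta f\,w\,Q_1(G)-C_2(32C_1+1)\sqrt\eps\,w .
\end{align*}
Thus $\delta\,Q_1(G)\le C_3\sqrt\eps$. Take $\delta=2C_3\sqrt\eps$, which is at most $1$ if $\eps_0$ is small. Then $Q_1(G)\le1/2$, so \eqref{eq:info} applies to this window. Its conclusion involves only $Q_0$, which is the same for every window. Adding over windows,
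\[
\E_0[K_{2T}-K_T]\ge\frac J2\cdot\frac1{4\delta^2}\ge\frac{\eps^{-3/2}}{128\,C_3^2}.
\]

\medskip
\emph{Lower bound in part 2.} Let $T\ge\max(T_0,n\eps^{-3})$. We may assume that $\E_0[K_{2T}-K_T]\le\eps^{-2}$. Put $C_4=2C_1+4$, and define $Q_1$ with $u=T$ and $\delta=8(C_4+1)\eps/f$. Take $\eps_0$ small enough that $\delta\le1$ and $4C_1\delta\sqrt\eps/f\le\eps$.

Define the following functions of the history before trial $t$:
\[
\bar e_t^{\,0}=\E_0[r_t(0)\mid\F_{t-1}],\qquad
\bar m_t=\E_0[m_t\mid\F_{t-1}],\qquad
\bar e_t^{\,1}=\E_1[r_t(\delta)\mid\F_{t-1}]\quad(t>T).
\]
Let $\rho_t$ be the conditional probability under $Q_0$ that trial $t$ enrolls at least one placebo subject. All four are computed from the one-step distribution of trial $t$, so they are defined for every history.

Given a history, the one-step distributions under $Q_0$ and $Q_1$ agree on the event that no placebo subject is enrolled. Hence, for $t>T$, inequality \eqref{eq:np2} gives
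\[
\bar e_t^{\,1}\ge\E_0[r_t(\delta)\mid\F_{t-1}]-\rho_t\ge\bar e_t^{\,0}+\delta f/2-2\delta\bar m_t/f-\rho_t .
\]
Summing over $t$,
\begin{equation}\label{eq:excess}
\sum_{T<t\le2T}(\bar e_t^{\,1}-\alpha)_+\ge4(C_4+1)\eps T-\Lambda,\qquad
\Lambda=\sum_{T<t\le2T}\big\{(\alpha-\bar e_t^{\,0})_++2\delta\bar m_t/f+\rho_t\big\}.
\end{equation}

Under $Q_i$, the variable $\bar e_t^{\,i}$ is the conditional expectation of $e_t$ given $\F_{t-1}$. By Jensen's inequality and \eqref{eq:strict},
\begin{equation}\label{eq:jensen}
\E_0\sum_{t\le2T}(\bar e_t^{\,0}-\alpha)_+\le2\eps T,\qquad
\E_1\sum_{T<t\le2T}(\bar e_t^{\,1}-\alpha)_+\le2\eps T .
\end{equation}
We now bound the three contributions to $\E_0\Lambda$. Since $(\alpha-x)_+=(\alpha-x)+(x-\alpha)_+$, the first is at most $2(C_1+1)\eps T$, by \eqref{eq:budget} and \eqref{eq:jensen}. The second is at most $4C_1\delta\sqrt\eps\,T/f\le\eps T$. The third is at most $n\,\E_0[K_{2T}-K_T]\le n\eps^{-2}\le\eps T$.

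So $\E_0\Lambda\le C_4\eps T$, and the event $G=\{\Lambda\le4C_4\eps T\}$ has $Q_0(G)\ge3/4$. On $G$, the left side of \eqref{eq:excess} is at least $4\eps T$. By \eqref{eq:jensen}, this forces $Q_1(G)\le1/2$. Then \eqref{eq:info} gives $\E_0[K_{2T}-K_T]\ge1/(4\delta^2)$, which is a constant times $\eps^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
The converse follows from Theorem~\ref{thm:main} by letting $\eps\to0$.

For the construction, start a new token policy after each of the trials $0=t_0<t_1<\cdots$, with parameters $k_i=k_0+i$ for a large $k_0$. Resetting $B_t$ to zero at each restart preserves the hypothesis of Lemma~\ref{lem:reserve}, so the combined policy is valid.

Put $\Sigma_i=\sum_{j\le i}k_j$. For $i\ge1$, choose $t_i\ge i\,\Sigma_i$ so large that $g(T)\ge3\Sigma_i$ for all $T>t_i$. For $t_i<T\le t_{i+1}$, Theorem~\ref{thm:token} gives $\E K_T\le\Sigma_i(2+\log T)\le g(T)\log T$. The initial phases occupy a fraction at most $2/i$ of the first $T$ trials. In the remaining trials, the bound on the loss of power tends to zero, uniformly over unbiased sequences. Hence \eqref{eq:eff} holds for every $\eps>0$ once $T$ is large.
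\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Rescale so that $\sigma^2=n$, and let $b=\lceil2/h\rceil$. Let $Q_0$ be the stated sequence. Let $Q_1$ agree with it through trial $u$ and have $(\beta_{0,t},\beta_{1,t})=(\Delta,0)$ afterward. Put
\[
V=\frac1{bu}\,\#\{u<t\le bu:0\notin I_t\}\in[0,1].
\]
For large $u$ we have $\E_0V\ge\alpha+h-1/b\ge\alpha+h/2$, while $\E_1V\le\alpha$. The total variation distance between the two distributions on $\F_{bu}$ is therefore at least $h/2$.

The treated cohorts have the same distribution under both. As in \eqref{eq:kl}, the divergence on $\F_{bu}$ is $\tfrac12\Delta^2\,\E_0[K_{bu}-K_u]$. Pinsker's inequality gives $\E_0[K_{bu}-K_u]\ge h^2/\Delta^2$. Summing over $u,bu,b^2u,\dots$ proves the claim.
\end{proof}

\end{document}
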